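# Sparse Minors, Network Decomposition, and Multicommodity Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Klein, Plotkin, and Rao proved that in an undirected graph with $m$ edges one can find, in polynomial time, either a $K_{r,r}$ minor or at most $mr/\alpha$ edges whose removal leaves components of weak diameter $O(r^2\alpha)$. We give a simpler proof, which yields weak diameter $O(\alpha r\log^2 2r)$. We start from single nodes and repeat one step, in which regions take a shallow layer of nodes from their neighbors. The excluded minor enters only through the classical fact that every minor of the graph has a node of small degree, and we include a proof of that fact.

We also rederive their min-cut max-flow bounds for undirected networks with a fixed excluded minor: $O(1)$ for uniform demands and $O(\log 2k)$ for $k$ arbitrary demands.

## 1 Introduction

When several commodities share a network, every cut limits the fraction of the demands that can be routed, but the best such limit need not be attained. Leighton and Rao [9] showed that for uniform demands on $n$ nodes the gap is $O(\log n)$. Klein, Plotkin, and Rao [7] reduced it to a constant for networks that exclude a fixed minor.

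Their result rests on a decomposition theorem. In a graph with no $K_{r,r}$ minor, one can remove an $\varepsilon$ fraction of the edges so that each remaining component has *weak diameter* at most $\beta/\varepsilon$, with $\beta=O(r^3)$. Weak diameter is measured in the original graph.

The proof in [7] cuts the graph into bands of breadth-first levels, cuts each band again, and continues for $r$ rounds. If a final piece is too large, an induction assembles a minor out of paths from the $r$ search trees, using buffer zones to keep the paths apart. Fakcharoenphol and Talwar [6] improved the bound to $\beta=O(r^2)$. Lee [8] gave a streamlined proof along these lines, the simplest one we know of; it too builds the minor by induction through the nested subgraphs. A second approach grows regions around shortest-path skeletons. It gives $\beta=O(r)$, by Abraham, Gavoille, Gupta, Neiman, and Talwar [1], and the optimal $\beta=O(\log r)$, by Conroy and Filtser [4].

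In this paper we show that no minor has to be assembled from shortest paths. Suppose only that every minor of the graph has a node of degree less than $d$. Take a partition into connected regions that cuts $W$ edges. The graph of regions is sparse, so it contains disjoint stars that account for $W/(2d)$ of these edges. Let the center of each star take from its leaves all nodes within a random distance $t\le s$. This repairs the star edges, cuts at most $m/s$ new edges on average, and adds at most $2s$ to the diameter. With $s=4dm/W$, the cut shrinks geometrically and the increases in diameter form a geometric series. The result is $\beta=32d^2$.

The argument has no nested subgraphs and no induction on the excluded minor. It measures all distances in the original graph and keeps track of two numbers, the cut and the diameter. For planar graphs, Euler's formula gives $d=6$ and nothing more is needed. In general, a lemma of Mader [10] gives $d=O(r\log 2r)$, and so $\beta=O(r^2\log^2 2r)$.

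This proves the main decomposition theorem of [7] (Theorem 4.6 there) in full, with a better dependence on $r$. It does not match the later bounds quoted above. Our algorithm is different from the band-cutting procedure of [7], so we make no claim about that procedure, nor about the padding of balls that the earlier methods also provide.

The closest earlier work is the *heavy-stars* algorithm of Czygrinow, Hańćkowiak, and Wawrzyniak [5]; see also Chang [3]. Lemma 4.1 and the plan of applying it repeatedly are theirs. They merge whole stars, which can triple the diameter in each round and gives a diameter polynomial in $1/\varepsilon$. Cutting at a well-chosen distance is standard [9], and regions also grow at the expense of their neighbors in the network decomposition of Rozhoň and Ghaffari [12]. Our contribution is to merge each star only to a depth inversely proportional to the current cut, which makes the diameter linear in $1/\varepsilon$. We have not found this argument in the literature.

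The proof is in Section 4, which does not depend on Section 3.

## 2 Preliminaries

Let $G$ be a finite undirected graph with $n$ nodes and $m$ edges. Each edge $e$ has a capacity $u(e)>0$ and a length $\ell(e)\ge0$. We write $\mathit{dist}$ for distance in $G$, and we call $M=\sum_e u(e)\ell(e)$ the *volume*. With unit capacities and lengths, $M=m$.

A *decomposition* is a partition of the nodes into *regions*, each inducing a connected subgraph. Its *cost* is the total capacity of the edges that it cuts, that is, the edges between different regions. Its *diameter* is the largest value of $\mathit{dist}(v,w)$ for $v,w$ in a common region. Its *quotient* is the simple graph obtained by contracting each region to a node. Every subgraph of the quotient is a minor of $G$. Minors are always taken to be simple and nonempty.

A *concurrent flow problem* on a connected graph $G$ has $k\ge 1$ commodities, the $i$th with distinct terminals $x_i,y_i$ and demand $D_i>0$. The demands are *uniform* if there is a unit demand between every two nodes. The *throughput* $z^*$ is the largest $z$ such that all the demands $zD_i$ can be routed simultaneously within the capacities. The *min-cut* $S^*$ is the least ratio of the capacity of a cut to the demand it separates. By linear programming duality [13], there are lengths $\ell$, with $M>0$, for which

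$$z^*=M/T,\qquad\text{where } T=\sum_i D_i\,\mathit{dist}(x_i,y_i). \tag{1}$$

## 3 From Decomposition to Min-Cut Max-Flow Bounds

For completeness, we derive the flow bounds of [7] from the decomposition. The reasoning follows familiar lines [7, 9]. The replacement of the total demand by $k$ in bounds of this kind is due to Plotkin and Tardos [11].

**Definition 3.1** A graph is *$\beta$-decomposable* if, for all capacities and lengths and every $\Delta>0$, it has a decomposition of diameter at most $\Delta$ and cost at most $\beta M/\Delta$.

**Lemma 3.2** In a connected $\beta$-decomposable graph, $S^*/z^*\le 2\beta+2$ for uniform demands, and $S^*/z^*\le 2\beta\ln 8k$ for arbitrary demands.

**Proof:** Take the lengths in (1); we must bound $S^*T/M$. Summing the definition of $S^*$ over the regions shows that a decomposition of cost $W$ separates demand at most $W/S^*$.

*Uniform demands.* Decompose with $\Delta=4\beta M/(S^*n^2)$. At most $n^2/4$ pairs are separated, so some region $U$ has at least $n/2$ nodes. For $t\ge0$, the cut around $V_t=\{v:\mathit{dist}(v,U)>t\}$ has capacity at least $S^*|V_t|\,n/2$. Integrating over $t$ gives $M\ge S^*(n/2)\sum_v \mathit{dist}(v,U)$. Hence

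$$T\le n^2\Delta/2+n\sum_v \mathit{dist}(v,U)\le(2\beta+2)M/S^*.$$

*Arbitrary demands.* View each edge as a segment, and let $g(p)$ be the distance from a point $p$ to the nearest terminal. For $\Delta>0$, let $\ell_\Delta(e)$ be the length of the part of $e$ on which $\Delta/(8k)\le g\le\Delta$. Let $M_\Delta$ be the volume under $\ell_\Delta$.

Suppose that $\mathit{dist}(x_i,y_i)>\Delta$. We claim that every path $P$ from $x_i$ to $y_i$ has $\ell_\Delta(P)>\Delta/2$. If $g$ exceeds $\Delta$ somewhere on $P$, then $\ell_\Delta(P)\ge\Delta-\Delta/(8k)$. Otherwise the uncounted part of $P$ lies in the at most $2k$ balls of radius $\Delta/(8k)$ around the terminals. Follow $P$, and on meeting a new ball, jump through its center to the last point of $P$ in that ball. This shows that $\mathit{dist}(x_i,y_i)\le\ell_\Delta(P)+\Delta/2$, and the claim follows.

A decomposition of $\ell_\Delta$-diameter at most $\Delta/2$ separates all such pairs, so their total demand is at most $2\beta M_\Delta/(S^*\Delta)$. A point $p$ is counted in $M_\Delta$ only when $g(p)\le\Delta\le 8k\,g(p)$. Integrating over $\Delta$ therefore gives

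$$T\le\frac{2\beta}{S^*}\int_0^\infty M_\Delta\,\frac{d\Delta}{\Delta}\le\frac{2\beta M\ln 8k}{S^*}.\qquad ∎$$

By Theorem 4.3 and Lemma 4.4 of the next section, a graph with no $K_{r,r}$ minor is $O(r^2\log^2 2r)$-decomposable. We obtain:

**Theorem 3.3** For a concurrent flow problem in a connected undirected graph with no $K_{r,r}$ minor, $S^*/z^*=O(r^2\log^2 2r\cdot\log 2k)$. If the demands are uniform, then $S^*/z^*=O(r^2\log^2 2r)$.

## 4 Proof of the decomposition theorem

Fix an integer $d\ge1$. We first show how to find either a good decomposition or a minor of minimum degree at least $d$. We then find $K_{r,r}$ in such a minor.

**Lemma 4.1** (Heavy stars [5]) In a simple graph with nonnegative edge weights of total $W$, we can find either a subgraph of minimum degree at least $d$, or node-disjoint stars of total weight at least $W/(2d)$.

**Proof:** Repeatedly delete a node of degree less than $d$. If it still has edges, mark the heaviest one and call the other end its *parent*. If the process gets stuck, we have the required subgraph. Otherwise the marked edges weigh at least $W/d$. They form a rooted forest, because parents are deleted after their children. Divide the marked edges into two classes by the parity of the depth of the child. Each class consists of disjoint stars, with parents as centers and children as leaves. Take the heavier class. ∎

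The next lemma is the step that we repeat.

**Lemma 4.2** Suppose $M>0$. Given a decomposition of cost $W>0$ and diameter at most $\Delta$, we can find in polynomial time either a minor of $G$ of minimum degree at least $d$, or a decomposition with

$$\text{cost}\le\Bigl(1-\frac1{4d}\Bigr)W\qquad\text{and}\qquad\text{diameter}\le\Delta+\frac{8dM}{W}.$$

**Proof:** Weight each edge of the quotient by the total capacity between its two regions, and apply Lemma 4.1. We may assume that it returns stars.

Put $s=4dM/W$ and choose $t$ uniformly at random from $[0,s]$. For every leaf $Y$, with center $X$, transfer to $X$ all the nodes $v\in Y$ with $\mathit{dist}(v,X)\le t$. Here $X$ and $Y$ denote the regions before any transfer. Then split the resulting sets into connected components, which cuts no further edge.

Each new region lies within distance $s$ of a single old region. The diameter is therefore at most $\Delta+2s$, as required.

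To bound the cost, first count in full the previously cut edges that do not join a leaf to its center. Their capacity is at most $(1-\frac1{2d})W$. An edge inside a region that is not a leaf stays uncut. Every remaining edge $vw$ has both ends in $X\cup Y$, for some leaf $Y$ with center $X$. A node of $X\cup Y$ ends up with $X$ exactly when its distance to $X$ is at most $t$. So $vw$ is cut only if $t$ falls between $\mathit{dist}(v,X)$ and $\mathit{dist}(w,X)$, which has probability at most $\ell(vw)/s$. The expected cost is thus at most

$$\Bigl(1-\frac1{2d}\Bigr)W+\frac Ms=\Bigl(1-\frac1{4d}\Bigr)W.$$

As $t$ increases, each node changes sides at most once. There are at most $n+1$ outcomes, and we take the cheapest. ∎

**Theorem 4.3** For every $\Delta>0$, the graph $G$ has either a minor of minimum degree at least $d$, or a decomposition of diameter at most $\Delta$ and cost at most $32d^2M/\Delta$. For unit capacities and lengths, one of the two can be found in polynomial time.

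**Proof:** If $M=0$, all lengths are zero and the components of $G$ will do. Otherwise put $B=32d^2M/\Delta$. Start with every node as its own region, and apply Lemma 4.2 for as long as the cost exceeds $B$. The cost falls geometrically, so the process stops, either with the minor or with cost at most $B$.

The last step begins with cost greater than $B$. Hence the step that comes $i$ steps before it begins with cost greater than $B(1-\frac1{4d})^{-i}$. The initial diameter is $0$, so the final diameter is at most

$$\frac{8dM}{B}\sum_{i\ge0}\Bigl(1-\frac1{4d}\Bigr)^i=\frac{32d^2M}{B}=\Delta.$$

With unit capacities the cost is a strictly decreasing integer, so there are at most $m$ steps. ∎

It remains to relate $d$ to $r$. The following bound is Mader's [10], and the proof uses the standard devices of contraction and dominating sets (compare [2]). Let $q$ be the least positive integer with $q\ge64r\ln 2q$. Then $q=O(r\log 2r)$ and $\ln 2q>4$.

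**Lemma 4.4** In a simple graph of minimum degree at least $2q$, we can find a $K_{r,r}$ minor in polynomial time.

**Proof:** The graph satisfies $|E|\ge q|V|>0$. Delete nodes, delete edges, and contract edges for as long as this condition can be preserved. At the end $|E|=q|V|$ and no node is isolated. Every edge lies in at least $q$ triangles, since otherwise contracting it would lose one node and at most $q$ edges. Some node has degree at most $2q$. Its neighbors induce a graph $H$ with at most $2q$ nodes and minimum degree at least $q$.

We claim that every connected subgraph $F$ of $H$ with minimum degree at least $q/2$ has a connected dominating set of at most $q/(2r)$ nodes. Each closed neighborhood in $F$ contains more than a quarter of the nodes of $F$. This has two consequences.

- No four closed neighborhoods are disjoint, so $F$ has diameter at most $8$.
- By averaging, some node dominates a quarter of any given set of nodes. A greedy choice therefore dominates $F$ with at most $\lceil\log_{4/3}2q\rceil\le4\ln 2q$ nodes.

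Joining the chosen nodes to the first one by shortest paths gives a connected dominating set of at most $32\ln 2q\le q/(2r)$ nodes. This proves the claim.

Let $H_1$ be a component of $H$. For $i=1,\dots,r$, let $A_i$ be such a dominating set of $H_i$, and let $H_{i+1}$ be a component of $H_i-A_i$. The sets $A_i$ contain at most $q/2$ nodes in all. So each $H_i-A_i$ is nonempty and has minimum degree at least $q/2$, and the construction can continue. Finally, $H_{r+1}$ has more than $q/2\ge r$ nodes, each with a neighbor in every $A_i$. Any $r$ of them form a $K_{r,r}$ minor together with $A_1,\dots,A_r$. ∎

The theorem of Klein, Plotkin, and Rao now follows.

**Theorem 4.5** Given an undirected graph with $m$ edges, an integer $r\ge1$, and $\alpha>0$, we can find in polynomial time either a $K_{r,r}$ minor, or at most $mr/\alpha$ edges whose removal leaves components of weak diameter $O(\alpha r\log^2 2r)$. In particular, the weak diameter is $O(r^2\alpha)$.

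**Proof:** Apply Theorem 4.3 with unit capacities and lengths, $d=2q$, and $\Delta=32d^2\alpha/r=O(\alpha r\log^2 2r)$. If it returns a minor of minimum degree at least $d$, apply Lemma 4.4 to that minor. Otherwise remove the edges cut by the decomposition. There are at most $32d^2m/\Delta=mr/\alpha$ of them, and the remaining components are the regions. ∎
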